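# When Regret and Speed Conflict: The Average-Case Frontier in Adaptive Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract**

Qin and Russo showed that, at a fixed bandit instance, the shortest experiment differs from the one with least regret. This paper determines when that conflict survives averaging over instances. We consider $K$ Gaussian arms and a regular prior whose density is of order $\Delta^{\alpha-1}$ in the gap $\Delta$ between the two best arms. For every $\alpha>0$, we find the limiting Pareto frontier between expected length and expected within-experiment regret as the permitted deployment loss tends to zero. One experiment minimizes both to first order if and only if $1\le\alpha\le2$. For $\alpha>2$, the frontier is the prior average of the Qin–Russo frontiers. For $\alpha<1$, a different frontier appears, and the number of arms only rescales its axes. When $\alpha=1$, as for Gaussian priors, the least total regret over a population of size $T$ at expected length $L\to\infty$ is $(1+o(1))(A\log^2T+BT/L^2)$, and we identify $A$ and $B$. In Gaussian linear bandits with $\alpha=1$ and arms in general position, the conflict is either absent or raises regret from polylogarithmic to polynomial.

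**Keywords:** multi-armed bandits, Bayes regret, best-arm identification, Pareto frontier, sequential testing

## 1. Introduction

An adaptive experiment can be judged by how well it treats its participants (Lai and Robbins, 1985) or by how soon it reaches a reliable decision (Garivier and Kaufmann, 2016). Qin and Russo (2024) put both goals in one model and traced the frontier between them. A fast experiment gives the leading arm a moderate share of the samples, whereas a low-regret experiment gives it almost all of them.

Their theory fixes the instance and lets the population grow, and they caution that it does not cover barely detectable differences between arms. An organization that runs many experiments meets such differences regularly, and they may consume most of its time. Does this organization have to choose between regret and speed?

There are $K\ge2$ arms, with $K$ fixed. A pull of arm $i$ returns an independent $N(\theta_i,1)$ outcome. Let $I^*$ be the best arm and $g_i=\max_j\theta_j-\theta_i$. Write $\Delta$ and $\Delta_3$ for the second and third smallest of the $g_i$, with $\Delta_3=\infty$ if $K=2$, and put $G=\max_ig_i$.

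An experiment pulls arms $I_0,I_1,\dots$ adaptively, stops at a time $\tau$, and deploys an arm $\hat I$. It may randomize, and $\tau$ is almost surely finite under every $\boldsymbol\theta$. The instance is drawn from a prior of the following form.

**Assumption 1** *The prior density is $\Delta(\boldsymbol\theta)^{\alpha-1}\varphi(\boldsymbol\theta)$, where $\alpha>0$ and $\varphi$ is continuous, strictly positive, and at most $Ce^{-|\boldsymbol\theta|/C}$ for some $C$.*

Fix $q\ge0$ and put $p=\alpha+q$. Averaging over the prior and the outcomes, define
$$\mathrm{Len}=\mathbb E[\tau],\qquad \mathrm{Reg}=\mathbb E\Big[\sum_{t<\tau}g_{I_t}\Big],\qquad \mathrm{Loss}=\mathbb E\big[g_{\hat I}^{\,q}\,\mathbf 1\{g_{\hat I}>0\}\big].$$
We study the pairs $(\mathrm{Len},\mathrm{Reg})$ attainable subject to $\mathrm{Loss}\le\delta$, as $\delta\to0$.

**Example 1** *The loss is the misidentification probability when $q=0$, and the per-person regret after deployment when $q=1$. Every nondegenerate Gaussian prior has $\alpha=1$. Exponents below one describe settings where nearly null effects are especially common. Large exponents describe well-separated treatments.*

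## 2. Contributions and presentation of the main results

**Two sources of cost.** Well-separated instances are governed by the theory of Qin and Russo. For weights $c=(c_1,c_2)\in\mathbb R_+^2\setminus\{0\}$, their instance complexity is
$$\mathrm{NC}_{\boldsymbol\theta}(c)=\inf\Big\{\sum_i(c_1+c_2g_i)n_i:\ n\in(0,\infty)^K,\ \ \frac1{n_{I^*}}+\frac1{n_j}\le\frac{g_j^2}2\ \text{ for all }j\ne I^*\Big\}.\tag{1}$$
Put $h_{\rm avg}(c)=\mathbb E[\mathrm{NC}_{\boldsymbol\theta}(c)]$. In particular, $h_{\rm avg}(0,1)=\mathbb E\sum_{j\ne I^*}2/g_j$.

Nearly tied instances are governed by a Brownian problem. Let $B_a,B_b$ be independent unit-variance Brownian motions with drifts $\xi+s/2$ and $\xi-s/2$. A *procedure* works in a bounded number of stages. In each stage it chooses, adaptively and perhaps at random, one process and a further time for which to watch it. It ends with bounded total times $n_a,n_b$ and a guess $d\in\{\pm1\}$ of the sign of $s$. It is *level-free* if the joint law of its choices does not depend on $\xi$. Define
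$$\Gamma_c=c_1(n_a+n_b)+c_2(s^+n_b+s^-n_a)+|s|^q\mathbf 1\{sd<0\},\qquad J_M^c=\int_{-M}^M|s|^{\alpha-1}\mathbb E_s[\Gamma_c]\,ds.$$
Let $\kappa_M(c)$ be the infimum of $J_M^c$ over level-free procedures, and let $\kappa(c)=\sup_M\kappa_M(c)$. The function $\kappa$ depends only on $\alpha$ and $q$.

Let $F_{ab}$ be the set where $\theta_a=\theta_b$ exceeds all other coordinates. Give it Lebesgue measure $dz$ in the common value and the other coordinates. Put
$$\rho=\sum_{a<b}\int_{F_{ab}}\varphi(z)\,dz,\qquad h_{\rm tie}(c)=\sup_{\mu>0}\mu\big(\rho\,\kappa(c/\mu)-1\big).$$

**The phase diagram.** The main theorem gives every supporting line of the limiting frontier.

**Theorem 1** *Under Assumption 1, for every $c\in\mathbb R_+^2\setminus\{0\}$,*
$$\lim_{\delta\to0}\ \inf_{\mathrm{Loss}\le\delta}\Big(c_1\frac{\mathrm{Len}}{\ell_\delta}+c_2\frac{\mathrm{Reg}}{w_\delta}\Big)=h(c)\in(0,\infty),$$
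*where the scales and the limit are as follows.*

| Exponent | $\ell_\delta$ | $w_\delta$ | $h(c)$ |
|---|---|---|---|
| $0<\alpha<1$ | $\delta^{-(2-\alpha)/p}$ | $\delta^{-(1-\alpha)/p}$ | $h_{\rm tie}(c)$ |
| $\alpha=1$ | $\delta^{-1/p}$ | $\log^2(1/\delta)$ | $c_1h_{\rm tie}(1,0)+2\rho c_2/p$ |
| $1<\alpha<2$ | $\delta^{-(2-\alpha)/p}$ | $\log(1/\delta)$ | $c_1h_{\rm tie}(1,0)+c_2h_{\rm avg}(0,1)$ |
| $\alpha=2$ | $\log^2(1/\delta)$ | $\log(1/\delta)$ | $8\rho c_1/p+c_2h_{\rm avg}(0,1)$ |
| $\alpha>2$ | $\log(1/\delta)$ | $\log(1/\delta)$ | $h_{\rm avg}(c)$ |

*A family of experiments with $\mathrm{Loss}\le\delta$ can come within a factor $1+o(1)$ of both the least length and the least regret if and only if $1\le\alpha\le2$.*

Here is the intuition. Gaps below $\varepsilon=\delta^{1/p}$ can be left unresolved, and a larger gap $t$ needs about $t^{-2}\log(t/\varepsilon)$ pulls. Length and regret therefore behave like
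$$\int_\varepsilon^1t^{\alpha-3}\log(t/\varepsilon)\,dt\qquad\text{and}\qquad\int_\varepsilon^1t^{\alpha-2}\log(t/\varepsilon)\,dt.$$
Both integrals concentrate at $t\asymp1$ when $\alpha>2$, and both concentrate at $t\asymp\varepsilon$ when $\alpha<1$. In between they concentrate on different instances, so an experiment can serve each objective where it matters. For $\alpha<1$, the scaling identity in Lemma 2 shows that $K$ and $\varphi$ only rescale the axes of the frontier.

**The frontier for a finite population.** Now take $q=1$, require $\tau\le T$, and assign $I_t=\hat I$ for $\tau\le t<T$. Total regret is $\mathbb E\sum_{t<T}g_{I_t}$. Let $R^*(T,L)$ be its infimum subject to $\mathrm{Len}\le L$. Put $R_0(T)=\rho\log^2T$ if $\alpha=1$, and $R_0(T)=h_{\rm avg}(0,1)\log T$ if $\alpha>1$.

**Theorem 2** *Under Assumption 1, the following hold as $T\to\infty$.*

*(a) If $1\le\alpha<2$ and $L\to\infty$ at any rate, then*
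$$R^*(T,L)\sim R_0(T)+T\big(h_{\rm tie}(1,0)/L\big)^{(1+\alpha)/(2-\alpha)}.$$

*(b) Let $\alpha=2$ and $L=\ell\log^2T$. If $\ell>8\rho/3$, then $R^*(T,L)\sim R_0(T)$. If $0<\ell<8\rho/3$, then $R^*(T,L)=T^{1-\sqrt{3\ell/(8\rho)}+o(1)}$.*

*(c) If $\alpha>2$ and $c_1>0$, the least value of $c_1\mathrm{Len}$ plus total regret is $(1+o(1))\,h_{\rm avg}(c_1,1)\log T$.*

For $\alpha=1$, part (a) reads
$$R^*(T,L)\sim\rho\log^2T+\tfrac4{27}\big(\rho\,\kappa(1,0)\big)^3\,T/L^2 .$$
Coming within a fixed factor $1+\eta$ of the best regret thus takes expected length of order $\sqrt{T/\eta}/\log T$. At a fixed instance, logarithmic length suffices.

**Shared structure can restore the conflict.** Suppose arm $i$ has mean $\langle x_i,\boldsymbol\theta\rangle$ and unit Gaussian noise. Assume that any two feature vectors are linearly independent and that no three lie on a line. Define $F_{ab}$ through the means, with $dz$ equal to surface measure divided by $|x_a-x_b|$. Put $\rho_{ab}=\int_{F_{ab}}\varphi\,dz$, $\rho=\sum_{a<b}\rho_{ab}$, and
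$$v_{ab}=\min\Big\{\|w\|_1^2:\sum_iw_ix_i=x_a-x_b\Big\}\le4,\qquad \rho'=\sum_{a<b}\rho_{ab}\,(v_{ab}/4)^{p/(q+2)}.$$
Let $\ell_{\rm pair}$ and $\ell_{\rm fast}$ be $h_{\rm tie}(1,0)$ computed with $\rho$ and with $\rho'$, respectively.

**Theorem 3** *In this linear model, let Assumption 1 hold with $\alpha=1$, and require $\mathrm{Loss}\le\delta\to0$. The least length is $\sim\ell_{\rm fast}\delta^{-1/p}$, and the least regret is $\sim(2\rho/p)\log^2(1/\delta)$. Under the further constraint $\mathrm{Len}\le\ell\delta^{-1/p}$, the least regret is*

- *$\sim(2\rho/p)\log^2(1/\delta)$ if $\ell>\ell_{\rm pair}$;*
- *of order $\delta^{-1/p}$ if $\ell_{\rm fast}<\ell<\ell_{\rm pair}$.*

The second range is nonempty exactly when $v_{ab}<4$ for some pair with $F_{ab}\ne\emptyset$. The features $(1,0),(0,1),(2,-2)$ give an example.

**Relation to earlier work.** The Bayesian results closest to ours treat the two objectives separately. Lai (1987) found the $\log^2T$ Bayes regret, with its constant, when length is unconstrained. For testing the sign of one parameter, the Brownian formulation is due to Chernoff (1961). First-order Bayes risks for that problem are due to Bickel and Yahav (1972) and, for power-law priors, Lai (1997). Chick and Frazier (2012) build selection procedures on Chernoff's problem. For $K$ arms and $q=0$, Jang et al. (2024) bound the least length under Gaussian priors. Russo and Pacchiano (2026) obtain its order for every $\alpha$, up to constants, and allow exponential families. Their rates are the $q=0$ case of our column $\ell_\delta$.

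Qin and Russo (2024) and Yang et al. (2024) study regret together with identification, but at a fixed instance. Our contribution is the joint average-case frontier with exact constants, and the characterization of when it collapses to a point.

The proofs borrow successive elimination (Even-Dar et al., 2006), decreasing confidence thresholds (Lai, 1987; Russo and Pacchiano, 2026), and translation-invariant unequal sampling (Robbins and Siegmund, 1974). The quantity $v_{ab}$ is the optimal design value of Elfving (1952). Soare et al. (2014) showed that inferior arms can speed up identification in linear bandits.

Our results are first-order and Gaussian, and the experiments we construct know $\alpha$. We have no closed form for $\kappa$. Theorem 2 does not cover $\alpha<1$.

## 3. Preliminaries

Constants $C$ may depend on the model and the weights, and subscripts indicate further dependence. Throughout, $\varepsilon\to0$, $\Lambda=\log(1/\varepsilon)$, and
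$$U_\varepsilon(c)=c_1\varepsilon^{2-\alpha}\mathrm{Len}+c_2\varepsilon^{1-\alpha}\mathrm{Reg}+\varepsilon^{-p}\mathrm{Loss}.$$
Let $N_i$ count the pulls of arm $i$. By Lemma 1 of Kaufmann et al. (2016), any event $E$ determined by the experiment satisfies
$$\sum_i\mathbb E_{\boldsymbol\theta}[N_i]\frac{(\theta_i-\theta_i')^2}2\ \ge\ \mathbb P_{\boldsymbol\theta}(E)\log\frac1{\mathbb P_{\boldsymbol\theta'}(E)}-\log2.\tag{2}$$

**Lemma 1** *The measure $\nu(dt)=\mathbb E\sum_{j\ne I^*}\mathbf 1\{g_j\in dt\}$ has density $t^{\alpha-1}f(t)$, where $f(t)\le Ce^{-t/C}$ and $f(0+)=2\rho$. Moreover $\mathbb P(\Delta_3\le t)\le Ct^{\alpha+1}$, and $G$ has all moments.*

*Proof.* On the region where $a$ is best and $b$ is second, use $t=g_b$ as a coordinate. The density of $g_b$ is $t^{\alpha-1}$ times an integral of $\varphi$. This integral is at most $Ce^{-t/C}$, and it tends to $\int_{F_{ab}}\varphi$ as $t\to0$ by dominated convergence. For a third arm $j$, use both $g_b$ and $g_j$ as coordinates. The density of $g_j$ on this region is at most $Ce^{-t/C}\int_0^tu^{\alpha-1}du$. Sum over ordered pairs $(a,b)$ and over $j$. ∎

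A unit-variance Brownian motion $X$ with drift $s$ can be produced in a level-free way. For any $r>0$, watch $B_a$ at speed $1+r$ and $B_b$ at speed $1+1/r$, and set
$$dX=\frac{dB_a}{1+r}-\frac{dB_b}{1+1/r}.\tag{3}$$
The balanced choice $r=1$ uses two units of each process per unit of $X$.

**Lemma 2**

*(a) We have $\kappa(c)>0$, and $\kappa(\lambda^{q+2}c_1,\lambda^{q+1}c_2)=\lambda^p\kappa(c)$ for all $\lambda>0$.*

*(b) Truncate a procedure when $n_a+n_b$ reaches $H\ge1$, and in that event decide for the process watched longer. This preserves level-freeness. For $|s|\le M$, the new cost is at most*
$$(1+CM^qH^{-1/2})\,\Gamma_c+|s|^q\mathbf 1\{|s|<H^{-1/2}\}.$$

*(c) The output $(n_a,n_b,d)$ of a level-free procedure can be simulated, without knowing $s$, by watching $X$ in boundedly many stages until a randomized stopping time $\zeta$ satisfying*
$$4\zeta=n_a+n_b-\frac{(n_a-n_b)^2}{1+n_a+n_b}.$$

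*Proof.* (a) Multiplying drifts by $\lambda$ and times by $\lambda^{-2}$ gives the identity. For $s\in[1,2]$, raise the drift of $B_b$ by $2s$. The divergence is $2s^2\mathbb E_sn_b$, so Pinsker's inequality gives
$$\mathbb P_s(d=-1)+\mathbb P_{-s}(d=1)\ge1-s\sqrt{\mathbb E_sn_b}.$$
Either $\mathbb E_sn_b\ge1/16$ or the two errors sum to at least $1/2$. Hence $\kappa_2(c)>0$.

(b) Truncation does not increase sampling costs. If it occurs and the decision is wrong, the inferior process has been watched for at least $H/2$. When $|s|\ge H^{-1/2}$, this forces $\Gamma_c\ge(c_1+c_2)\sqrt H/2$, which gives the bound.

(c) Draw $\xi\sim N(0,1)$, which does not change the law of the output. Given $s$ and the past, $\xi$ is Gaussian with mean affine in $s$. The increment observed in the next stage is therefore $N(m_0+m_1s,V)$, where $m_0,m_1,V$ depend only on the past.

If $m_1\ne0$, watch $X$ for a further time $m_1^2/V$ and return $m_0+(V/m_1)$ times its increment. If $m_1=0$, sample the increment directly. Fill in the path by a Brownian bridge.

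The total time $\sum m_1^2/V$ is the coefficient of $-s^2/2$ in the marginal log-likelihood. Integrating out $\xi$ from the quadratic form $\xi^2+n_a(\xi+s/2)^2+n_b(\xi-s/2)^2$ shows that this coefficient is the stated $\zeta$. ∎

## 4. Asymptotic performance limits

**Proposition 1** *Consider any family of experiments.*

*(a) If $\mathrm{Loss}\le\delta$, then $\liminf\,(c_1\mathrm{Len}+c_2\mathrm{Reg})/\log(1/\delta)\ge h_{\rm avg}(c)$.*

*(b) Suppose $\mathrm{Loss}\le\varepsilon^p$. If $\alpha=2$, then $\liminf\mathrm{Len}/\Lambda^2\ge8\rho p$. If $\alpha=1$, then $\liminf\mathrm{Reg}/\Lambda^2\ge2\rho p$.*

*(c) We have $\liminf U_\varepsilon(c)\ge\rho\,\kappa(c)$.*

*Proof of (a).* Take a sequence attaining the lower limit, sparse enough that $\sum1/\log(1/\delta)<\infty$. By Markov's inequality and Borel–Cantelli, at Lebesgue-almost every instance the error probability is $O(\delta\log(1/\delta))$. For almost every $\boldsymbol\theta$, this holds at every point of $\boldsymbol\theta+\mathbb Q^K$.

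Fix such a $\boldsymbol\theta$, and let $n\in[0,\infty]^K$ be any limit point of $(\mathbb E_{\boldsymbol\theta}N_i/\log(1/\delta))_i$. Lower $\theta_{I^*}$ by $u_1$ and raise $\theta_j$ by $u_2$, where $u_1,u_2\ge0$ are rational and $u_1+u_2>g_j$. Applying (2) to $\{\hat I=I^*\}$ gives $n_{I^*}u_1^2+n_ju_2^2\ge2$, with $0\cdot\infty=0$.

Minimizing over $u_1,u_2$ gives the constraints in (1). Allowing infinite coordinates does not lower that infimum. Fatou's lemma completes the proof.

*Proof of (b).* Fix an ordered pair $(a,b)$, a compact $B\subset F_{ab}$, and $\eta\in(0,1)$. Take $u=(e_a-e_b)/2$ if $\alpha=2$, and $u=-e_b$ if $\alpha=1$. For $z\in B$ and $\varepsilon\Lambda\le t\le1/\Lambda$, set
$$\boldsymbol\theta=z+tu,\qquad\boldsymbol\theta'=z-\eta tu,\qquad e(z,t)=\mathbb P_{\boldsymbol\theta}(\hat I\ne a)+\mathbb P_{\boldsymbol\theta'}(\hat I=a).$$
Here $d\boldsymbol\theta=dz\,dt$, and for small $\varepsilon$ the top two arms are $a,b$ at both instances.

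The loss constraint gives $\iint e(z,t)\,t^{p-1}dt\,dz\le C_{B,\eta}\varepsilon^p$. So the set where $e(z,t)>(\varepsilon/t)^p$ has measure at most $C_{B,\eta}$ under $dz\,dt/t$. Outside this set, the right side of (2) for $\{\hat I=a\}$ is at least $(1-o(1))p\log(t/\varepsilon)$, uniformly.

If $\alpha=2$, the left side of (2) is at most $(1+\eta)^2t^2\mathbb E_{\boldsymbol\theta}[\tau]/8$. If $\alpha=1$, it is at most $(1+\eta)^2t/2$ times the regret at $\boldsymbol\theta$. Put $k=8$ and $k=2$ in these two cases. The region contributes at least
$$\frac{(1-o(1))kp}{(1+\eta)^2}\int_B\varphi(z)\,dz\int_{\varepsilon\Lambda}^{1/\Lambda}\log(t/\varepsilon)\frac{dt}t-O(\Lambda).$$
The inner integral is $\sim\Lambda^2/2$. Regions for different ordered pairs are disjoint. Sum over them, then let $B\uparrow F_{ab}$ and $\eta\to0$.

*Proof of (c).* Fix $a<b$, a compact $B\subset F_{ab}$, and constants $M,H\ge1$ and $\eta>0$. Consider
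$$\boldsymbol\theta=z+\varepsilon s\,(e_a-e_b)/2+\varepsilon\xi\,(e_a+e_b),\qquad z\in B,\quad|s|\le M.$$
For fixed $z$, a pull of $a$ or $b$ is equivalent to watching $B_a$ or $B_b$ for time $\varepsilon^2$. Other pulls are only randomization. Put $n_a=\varepsilon^2N_a$ and $n_b=\varepsilon^2N_b$, and let $d=1$ exactly when $\hat I=a$.

Uniformly over $|\xi|\le\varepsilon^{-1/2}$, the arms $a,b$ are the top two and $\varphi(\boldsymbol\theta)\sim\varphi(z)$. For each such $\xi$ we have $d\boldsymbol\theta=\varepsilon\,dz\,ds$. Instances with top pair $\{a,b\}$ therefore contribute to $U_\varepsilon(c)$ at least
$$(1-o(1))\int_B\varphi(z)\int_{-M}^M|s|^{\alpha-1}\mathbb E_{\boldsymbol\theta}[\Gamma_c]\,ds\,dz.\tag{4}$$
Truncate at $H$ as in Lemma 2(b), and average over $\xi\sim N(0,1/\eta)$. The truncated cost is bounded, so including $|\xi|>\varepsilon^{-1/2}$ changes the average by $o(1)$.

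For each $z$, we now build a level-free procedure. Watch both processes for time $\eta/2$ and form $\hat\xi=(B_a(\eta/2)+B_b(\eta/2))/\eta$. Subtract the drift $\hat\xi$ from all later increments, and run the truncated experiment on them. It faces the level $\xi-\hat\xi\sim N(0,1/\eta)$, whatever $\xi$ and $s$ are.

The initial step adds at most $C_M\eta$ to $J_M^c$. So the averaged, truncated inner integral in (4) is at least $\kappa_M(c)-C_M\eta$. Sum over pairs, and let successively $\varepsilon\to0$, $\eta\to0$, $H\to\infty$, $B\uparrow F_{ab}$ and $M\to\infty$. ∎

## 5. Experiments that attain the limits

**Proposition 2** *Fix weights $c$, with $c_2=0$ if $1\le\alpha<2$, and fix $\eta_0>0$. There is a family with $\tau=O(\varepsilon^{-2})$ surely that satisfies all of the following for small $\varepsilon$.*

1. *If $\alpha<2$, then $U_\varepsilon(c)\le\rho\kappa(c)+\eta_0<\infty$. If $\alpha\ge2$, then $\mathrm{Loss}=O(\varepsilon^p)$.*
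2. *If $\alpha=1$, then $\mathrm{Reg}\le(2\rho p+\eta_0)\Lambda^2$.*
3. *If $1<\alpha\le2$, then $\mathrm{Reg}\le(h_{\rm avg}(0,1)+\eta_0)p\Lambda$.*
4. *If $\alpha=2$, then $\mathrm{Len}\le(8\rho p+\eta_0)\Lambda^2$.*
5. *If $\alpha>2$, then $c_1\mathrm{Len}+c_2\mathrm{Reg}\le(h_{\rm avg}(c)+\eta_0)p\Lambda$.*

*Proof.* The experiment has four stages, each using fresh samples. It has parameters $\eta\in(0,1)$ and $M_0,M\ge2$, which are held fixed as $\varepsilon\to0$.

**Stage 0: well-separated instances (only if $\alpha>1$).** Let $\bar c=c$ if $\alpha>2$, and $\bar c=(0,1)$ otherwise. Put $\mathcal K=\{|\boldsymbol\theta|\le1/\eta,\ \Delta\ge\eta\}$.

Changing every gap by a factor in $[1/x,x]$ changes (1) by a factor of at most $x^3$, so $\mathrm{NC}$ is continuous away from ties. By compactness, there is a finitely valued measurable map $n(\cdot)$ on $\mathcal K$ that is feasible and $\eta$-optimal in (1) for $\bar c$.

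Pull each arm $\lceil\sqrt\Lambda\rceil$ times to obtain $\hat{\boldsymbol\theta}$. If $\hat{\boldsymbol\theta}\notin\mathcal K$, go to Stage 1. Otherwise put $\gamma=p\Lambda+\sqrt\Lambda$ and $a=I^*(\hat{\boldsymbol\theta})$. Take $m_i=\lceil(1+\eta)\gamma\,n_i(\hat{\boldsymbol\theta})\rceil$ new samples of each arm, with means $\bar Y_i$. Deploy $a$ if
$$\bar Y_a-\bar Y_j\ge\sqrt{2\gamma(1/m_a+1/m_j)}\quad\text{for all }j\ne a,$$
and otherwise go to Stage 1.

This stage deploys a wrong arm with probability at most $e^{-\gamma}$ at every instance, so it adds $o(\varepsilon^p)$ to the loss. Its length is $O_\eta(\Lambda)$. Since $\hat{\boldsymbol\theta}\to\boldsymbol\theta$ in probability, dominated convergence bounds its $\bar c$-weighted cost by
$$(1+\eta)(h_{\rm avg}(\bar c)+\eta+o(1))\,p\Lambda.$$
In the interior of $\mathcal K$, the standardized differences have conditional means at least $(1-o_P(1))\sqrt{2(1+\eta)\gamma}$. At such instances, the probability of reaching Stage 1 tends to zero.

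**Stage 1: screening.** Start with all arms active. While more than two are active, pull each active arm once per round, for at most $\lceil\varepsilon^{-2}\rceil$ rounds. After round $n$, remove every arm whose sample mean trails the best active one by more than $2\omega_n$, where $\omega_n=\sqrt{(2p+12)\Lambda/n}$. If exactly two arms remain at the end, go to Stage 2. Otherwise deploy any survivor.

Except with probability $O(\varepsilon^{p+4})$, every sample mean is within $\omega_n$ of its expectation in every round. The whole experiment has length $O(\varepsilon^{-2})$, so the exceptional event is negligible in all our bounds. We discard it.

The best arm then survives, and every survivor of round $n$ has gap at most $4\omega_n$. Hence the stage has
$$\text{length}\le C+\frac{C\Lambda}{(\Delta_3\vee\varepsilon)^2},\qquad\text{regret}\le KG+\frac{C\Lambda}{\Delta_3}.\tag{5}$$
By Lemma 1, its mean regret is $O(\Lambda)$. Its mean length is $O(\Lambda\varepsilon^{\alpha-1}+\Lambda^2)$ if $\alpha\le1$, and $O(\Lambda)$ otherwise. If three or more arms survive, then $\Delta_3$ and the deployed gap are $O(\varepsilon\sqrt\Lambda)$. This adds $O((\varepsilon\sqrt\Lambda)^{p+1})=o(\varepsilon^p)$ to the loss.

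The later stages compare the best arm with one other arm, whose gap we write as $D=\varepsilon s>0$. Any nonnegative bound depending on $D$ can be averaged by integrating it against $\nu$.

**Stage 2: a duel.** Let $r=\lceil1/\eta\rceil$ if $\alpha=1$, and $r=1$ otherwise. Call the two arms $a,b$. In each block, pull the leader $r$ times and the other arm once, and record the block mean of $a$ minus that of $b$. Let $S_n$ be the sum of the first $n$ records. The leader is $a$ if $S_n\ge0$, and $b$ otherwise. Whichever arm leads, the records are independent $N(\theta_a-\theta_b,V)$ variables, with $V=1+1/r\le2$.

For each integer $k$ with $y_k=(1+\eta)^{k/2}\in[M_0,1/\varepsilon]$, define
$$n_k=\lceil(\varepsilon y_k)^{-2}\rceil,\qquad \chi_k=\varepsilon y_k\sqrt{2V(1+\eta)p\log y_k}.$$
Visit these checkpoints in decreasing order of $k$. Deploy the leader as soon as $|S_{n_k}|/n_k\ge\chi_k$. If this never happens, go to Stage 3.

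*Loss.* The Gaussian tail bound shows that checkpoint $k$ deploys the wrong arm with probability at most $y_k^{-(1+\eta)p}e^{-s^2/(4y_k^2)}$. Integrating $D^q$ times this against $\nu$, and summing over $k$, bounds the loss by $C_\eta M_0^{-\eta p}\varepsilon^p$.

*Number of blocks.* If $D\ge(1+\eta)\chi_k$, the duel continues past checkpoint $k$ with probability at most $\exp(-s^2/(C_\eta y_k^2))$. Summing over the geometric grid, the blocks that follow such checkpoints have total expectation at most $C_\eta/D^2$.

If $D<(1+\eta)\chi_k$, then either $y_k\ge s$ or $y_k^{-2}\le2Vp(1+\eta)^3(\log s)/s^2$. The next checkpoint is at most $(1+\eta)(\varepsilon y_k)^{-2}+1$. Also, the first checkpoint is at most $3$ and the last is at most $2(\varepsilon M_0)^{-2}$. So the expected number of blocks is at most $C+\varepsilon^{-2}\psi(s)$, where
$$\psi(s)=\min\Big\{\frac2{M_0^2},\ \frac{2Vp(1+\eta)^4\log^+s+C_\eta}{s^2}\Big\}.\tag{6}$$

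*Length and regret.* A block has length $r+1$. Its regret is $D$ when the leader is correct and $rD$ otherwise. The expected number of blocks with a wrong leader is at most
$$\min\Big\{\sum_{n\ge0}e^{-nD^2/4},\ 2\varepsilon^{-2}\Big\}\le\min\{1+4/D^2,\ 2\varepsilon^{-2}\}.$$
For $\alpha=1$, these blocks add $O_\eta(\Lambda)$ to the mean regret. Lemma 1 also gives $\int\log^+(D/\varepsilon)f(D)\,dD/D\sim\rho\Lambda^2$. Integrating (6) yields the following bounds.

- For $\alpha<2$, the mean length is at most $O_\eta(1)+C_\eta\varepsilon^{\alpha-2}\int_0^\infty\psi(s)s^{\alpha-1}ds$.
- For $\alpha<1$, the mean regret is at most $O(1)+C\varepsilon^{\alpha-1}\int_0^\infty\psi(s)s^\alpha ds$.
- For $\alpha=2$, the mean length is at most $(8\rho p(1+\eta)^4+o(1))\Lambda^2$.
- For $\alpha=1$, the mean regret is at most $(2\rho p(1+\eta)^5+o(1))\Lambda^2$.

The two integrals of $\psi$ tend to zero as $M_0\to\infty$, by dominated convergence.

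Now let $\alpha>1$. By (5) and (6), the regret of Stages 1 and 2, given that Stage 1 is reached, is at most $C\Lambda/\Delta$ plus a term with prior mean $O_\eta(1)$. Here $C$ does not depend on $\eta$. These stages therefore add at most
$$\big(C\,\mathbb E[\Delta^{-1}\mathbf 1\{\boldsymbol\theta\notin\operatorname{int}\mathcal K\}]+o(1)\big)\Lambda$$
to the regret. The expectation tends to zero with $\eta$, because $\mathbb E\Delta^{-1}<\infty$. For $\alpha>2$, the same argument with $\Delta^{-2}$ bounds their length.

**Stage 3: near ties.** The bound at the last checkpoint shows that the duel is undecided with probability at most $Q(s)=\min\{1,C'e^{-s^2/C'}\}$, where $C'=C_{\eta,M_0}$.

If $\alpha\ge2$, deploy either arm. This adds $O(\varepsilon^p)$ to the loss. If $\alpha<2$, the same guess would give $U_\varepsilon(c)=O(1)$, so Proposition 1(c) shows that $\kappa(c)<\infty$.

For $\alpha<2$, take instead a level-free procedure with $J_M^c\le\kappa(c)+1/M$, and truncate it at $H=M^{2q+2}$. By Lemma 2(b), its cost remains at most $\kappa(c)+o(1)$ as $M\to\infty$. Assign the labels $a,b$ at random and run the procedure, taking $B_i(k\varepsilon^2)$ to be $\varepsilon$ times the sum of $k$ new outcomes of arm $i$. Brownian bridges supply the intermediate times, at the price of at most one extra pull per arm.

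By Lemma 1, the upper limit of this stage's contribution to $U_\varepsilon(c)$ is at most
$$\rho J_M^c+C\int_M^\infty Q(s)\big(H(1+s)+s^q\big)s^{\alpha-1}ds.$$
The integral vanishes as $M\to\infty$. When $1\le\alpha<2$, the mean regret of the stage is $O(\varepsilon^{\alpha-1})=O(1)$.

Add the four stages. Choosing $\eta$ small, then $M_0$ large, then $M$ large proves the proposition. ∎

## 6. The Pareto frontier: proof of Theorem 1

**The limit.** For $\alpha\ge2$, combine Proposition 1(a,b) with Proposition 2, applied with $\varepsilon$ a sufficiently small constant multiple of $\delta^{1/p}$. The allocation $n_i=4/(g_i\vee\Delta)^2$ shows that $h_{\rm avg}$ is finite wherever the table uses it.

For $\alpha<2$, let $\varepsilon=\delta^{1/p}$. Put $\tilde c=c$ if $\alpha<1$, and $\tilde c=(1,0)$ otherwise. Write
$$x=\tilde c_1\mathrm{Len}/\ell_\delta+\tilde c_2\mathrm{Reg}/w_\delta,\qquad y=\mathrm{Loss}/\delta,$$
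so that $x+\mu y=\mu U_\varepsilon(\tilde c/\mu)$. Proposition 1(c) gives $\liminf x\ge h_{\rm tie}(\tilde c)$ whenever $y\le1$.

This constant is finite. Indeed, $\mu\kappa(\tilde c/\mu)$ is nondecreasing in $\mu$, and Lemma 2(a) bounds it by $\mu^{1-p/(q+2)}\kappa(\tilde c)$ for $\mu\ge1$. It is positive because $\kappa(\tilde c/\mu)\to\infty$ as $\mu\to0$.

Consider families with $\tau=O(\varepsilon^{-2})$ that, if $\alpha\ge1$, also satisfy $\limsup\mathrm{Reg}/w_\delta\le h(0,1)+\eta_0$. Let $\mathcal S\subset\mathbb R_+^2$ be the closure of the set of pairs that dominate $(\limsup x,\limsup y)$ for some such family. It is upward closed, and randomization makes it convex. Proposition 2 gives
$$\inf_{\mathcal S}(x+\mu y)\le\mu\rho\kappa(\tilde c/\mu)\le h_{\rm tie}(\tilde c)+\mu\qquad\text{for all }\mu>0.$$
Any point outside $\mathcal S$ is strictly separated from it by a functional with positive coefficients. Hence $(h_{\rm tie}(\tilde c),1)\in\mathcal S$. Running the resulting families at a slightly smaller $\delta$ enforces the loss constraint at arbitrarily small relative cost.

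Together with Proposition 1(a,b), this proves the table. For $1\le\alpha\le2$, it also shows that for any tolerance, one family with $\tau=O(\delta^{-2/p})$ is within that tolerance of both minima. A diagonal choice attains both to first order. For the other exponents, it suffices to prove
$$h(1,1)>h(1,0)+h(0,1).\tag{7}$$

**The conflict for $\alpha>2$.** For $c=(1,1)$, the infimum in (1) is attained. The minimizer has finite $n_{I^*}$, so $n_j>2/g_j^2$ for every $j\ne I^*$. Its regret strictly exceeds $\mathrm{NC}_{\boldsymbol\theta}(0,1)$, and its length is at least $\mathrm{NC}_{\boldsymbol\theta}(1,0)$. Averaging gives (7).

**The conflict for $\alpha<1$.** We show that the fastest procedures sample the two arms equally, and that equal sampling cannot minimize regret.

By Lemma 2(a), the suprema defining $h(1,0)$ and $h(0,1)$ are attained at some $\mu_1,\mu_2>0$. Put $c'=(1/\mu_1,0)$, $c''=(0,1/\mu_2)$ and $\mu=\mu_1+\mu_2$. If (7) fails, then
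$$\mu\,\kappa(1/\mu,1/\mu)\le\mu_1\kappa(c')+\mu_2\kappa(c'').$$
Every procedure satisfies $\mu J_M^{(1/\mu,1/\mu)}=\mu_1J_M^{c'}+\mu_2J_M^{c''}$, and $\kappa_M\uparrow\kappa$. So there are level-free procedures $P_M$ with
$$J_M^{c'}(P_M)\to\kappa(c'),\qquad J_M^{c''}(P_M)\to\kappa(c'').$$

*Step 1: balance.* Simulate $P_M$ by Lemma 2(c), producing $X$ through (3) with $r=1$. The resulting procedure $P_M'$ watches each process for time $2\zeta$. Since $J_M^{c'}(P_M')\ge\kappa_M(c')$, the times $n_a,n_b$ of $P_M$ satisfy
$$\int_{-M}^M|s|^{\alpha-1}\,\mathbb E_s\frac{(n_a-n_b)^2}{1+n_a+n_b}\,ds\to0.$$
For fixed $R$, Cauchy–Schwarz gives $\int_{-R}^R|s|^\alpha\mathbb E_s|n_a-n_b|\,ds\to0$. As $2\zeta\le\min(n_a,n_b)+|n_a-n_b|/2$, it follows that
$$\limsup_{M\to\infty}J_R^{c''}(P_M')\le\kappa(c'').\tag{8}$$

*Step 2: the procedure does not stop at once.* Choose $s_1\ge1$ with $s_1^p/(8p)>\kappa(c'')+1$, and put $t_1=1/(32s_1^2)$. Fix $R\ge s_1$, and take $M$ large enough that $J_R^{c''}(P_M')\le\kappa(c'')+1$. The constants below do not depend on $R$ or $M$.

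We claim that $\mathbb P_0(\zeta>2t_1)\ge1/2$. Otherwise, one of the two decisions is made by time $2t_1$ with $\mathbb P_0$-probability at least $1/4$. By Pinsker's inequality, its $\mathbb P_s$-probability is at least $1/8$ for all $|s|\le s_1$. The error term in $J_R^{c''}$ is then at least $s_1^p/(8p)$, a contradiction.

Markov's inequality also gives $\int_{-R}^R|s|^\alpha\mathbb P_s(\zeta>t_1)\,ds\le C_0$ for a constant $C_0$.

*Step 3: favoring the leader helps.* For $t_0\in[t_1,2t_1]$, define
$$A_\pm=\int_{-R}^R|s|^\alpha\,\mathbb P_s(\zeta>t_0,\ \pm sX_{t_0}>0)\,ds.$$
The likelihood ratio at time $t_0$ is $e^{sX_{t_0}-s^2t_0/2}$, so
$$A_+-A_-=\mathbb E_0\Big[\mathbf 1\{\zeta>t_0\}\int_0^R2s^\alpha\sinh(s|X_{t_0}|)\,e^{-s^2t_0/2}ds\Big]\ge\gamma_0$$
for a constant $\gamma_0>0$. The inequality holds because $X_{t_0}\sim N(0,t_0)$ and the event has probability at least $1/2$.

Divide $[t_1,2t_1]$ into $m=\lceil16C_0^2/\gamma_0^2\rceil$ intervals of length $u=t_1/m$. One of them, $(t_0,t_0+u)$, satisfies
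$$\int_{-R}^R|s|^\alpha\mathbb P_s(t_0<\zeta<t_0+u)\,ds\le C_0/m.$$
Modify $P_M'$ as follows. If $\zeta>t_0$, acquire this entire interval of $X$ by (3) with $r=1+\gamma_0/(2C_0)$, giving the higher speed to the process favored by the sign of $X_{t_0}$. The procedure remains level-free, and the law of its decision is unchanged. Its integrated regret changes by at most
$$u\Big[-\Big(1-\frac1r\Big)A_++(r-1)A_-+\frac{2C_0}m\Big]\le u\Big[-(r-1)\big(\gamma_0-(r-1)C_0\big)+\frac{2C_0}m\Big]\le-\frac{u\gamma_0^2}{8C_0}.$$
With (8), this gives $\kappa_R(c'')\le\kappa(c'')-u\gamma_0^2/(8C_0\mu_2)$ for every $R\ge s_1$. Letting $R\to\infty$ is a contradiction, which proves (7). ∎

## 7. Finite populations and shared structure

**Proof of Theorem 2.** Take any policy for the population of size $T$. Split its total regret into $R_1$, incurred in the first $T_1=\lfloor\eta T\rfloor$ periods, and the remainder $R_2$. For an independent random time $Z$, define an experiment that follows the policy until $\tau\wedge Z$ and then deploys $I_Z$.

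If $Z$ is uniform on the first $T_1$ periods, this experiment has $\mathrm{Loss}=R_1/T_1$ and $\mathrm{Reg}\le R_1$. Either $R_1\ge R_0(T)$, or its loss is at most $T^{-1+o(1)}$. In both cases, Theorem 1 yields $R_1\ge(1-o(1))R_0(T)$.

If $Z$ is uniform on the remaining periods, then $\mathrm{Loss}=R_2/(T-T_1)$ and $\mathrm{Len}\le L$. In case (a), Theorem 1 forces
$$R_2\ge(1-\eta-o(1))\,T\delta_L,\qquad\delta_L=(h_{\rm tie}(1,0)/L)^{p/(2-\alpha)}.$$
In case (b), it forces $R_2\ge T^{1-\sqrt{3\ell/(8\rho)}-o(1)}$. Adding $R_1$ and $R_2$ and letting $\eta\to0$ gives the lower bounds.

For (c), take $Z$ uniform on all periods. A policy with cost $O(\log T)$ yields an experiment with loss $O(\log T/T)$ and no larger cost. Theorem 1 then gives the lower bound.

For the upper bounds, an experiment with $\tau\le T$ has total regret at most $\mathrm{Reg}+T\,\mathrm{Loss}$. Put $\delta_0=\sqrt{\log T}/T$, and use the families of Section 6 with the following values of $\delta$:

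- $\max\{(1+\eta)\delta_L,\delta_0\}$ in (a);
- $T^{-(1-\eta)\sqrt{3\ell/(8\rho)}}$ in (b) when $\ell<8\rho/3$;
- $\delta_0$ in the remaining cases.

With a sufficiently small tolerance, they meet the length constraints. Since $p\ge2$, they have $\tau=O(\delta^{-2/p})=o(T)$. Finally $T\delta_0=o(R_0(T))$. Letting $\eta$ and the tolerance tend to zero finishes the proof. ∎

**Proof of Theorem 3.** For any $u$ with $\langle x_a-x_b,u\rangle=1$, the coordinates $\boldsymbol\theta=z+tu$ satisfy $d\boldsymbol\theta=dz\,dt$. Since no three features are collinear, $g_b$ and $g_j$ are independent linear coordinates where $a$ is best. The proof of Lemma 1 therefore applies, and the pair $\{a,b\}$ contributes $2\rho_{ab}$ to $f(0+)$.

*Low regret.* For $\alpha=1$, the experiment of Section 5 omits Stage 0, and its analysis uses the prior only through Lemma 1. It therefore attains length $\sim\ell_{\rm pair}\delta^{-1/p}$ together with regret at most $(2\rho/p+o(1))\log^2(1/\delta)$.

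For the matching regret bound, choose $u$ in Proposition 1(b) with $\langle x_a,u\rangle=0$ and $\langle x_b,u\rangle=-1$. Every other arm has divergence $O(t^2)$ per pull, and its gap is bounded below for $z\in B$. The left side of (2) is still at most $(1+\eta)^2t/2$ times the regret, and the rest of that proof is unchanged.

*Lower bounds on length.* Along $\boldsymbol\theta=z+\varepsilon su$, a pull of arm $i$ can be simulated by watching $X$ for time $\varepsilon^2\langle x_i,u\rangle^2$. Produce $X$ by balanced sampling. The simulation is level-free, with
$$n_a+n_b=4\varepsilon^2\sum_{t<\tau}\langle x_{I_t},u\rangle^2,$$
and it becomes a procedure after truncation as in Lemma 2(b).

Linear programming duality supplies $u$ with $\langle x_a-x_b,u\rangle=1$ and $\langle x_i,u\rangle^2\le1/v_{ab}$ for all $i$. Then $\varepsilon^2\tau\ge(v_{ab}/4)(n_a+n_b)$. Integrating as in (4) and using Lemma 2(a), we get
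$$\liminf U_\varepsilon(1/\mu,0)\ge\sum_{a<b}\rho_{ab}\,\kappa\big(v_{ab}/(4\mu),0\big)=\rho'\kappa(1/\mu,0).\tag{9}$$
Hence $\mathrm{Len}\ge(\ell_{\rm fast}-o(1))\delta^{-1/p}$.

Next choose $u$ with $\langle x_a,u\rangle=-\langle x_b,u\rangle=1/2$. For $z\in B$, $|s|\le M$ and small $\varepsilon$, we have $n_a+n_b\le\varepsilon^2(\tau+C_B\sum_{t<\tau}g_{I_t})$. Along any sequence with $\mathrm{Reg}=o(\delta^{-1/p})$, the second term is negligible, and the lower bound (9) holds with $\rho$ in place of $\rho'$. Such a sequence has length at least $(\ell_{\rm pair}-o(1))\delta^{-1/p}$. So a budget $\ell<\ell_{\rm pair}$ forces regret of order at least $\delta^{-1/p}$.

*The fastest experiment.* In Stage 3, use a nearly optimal procedure for the weights $(v_{ab}/(4\mu),0)$. Simulate it from $X$ by Lemma 2(c), so that $4\zeta\le n_a+n_b$.

Let $w$ attain $v_{ab}$ and put $m_i=|w_i|\,\|w\|_1$. With $B_i$ built from the outcomes of arm $i$ as before, set
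$$X_t=\sum_{i:\,w_i\ne0}w_iB_i(m_it)/m_i .$$
This process has drift $\langle x_a-x_b,\boldsymbol\theta\rangle/\varepsilon$ and unit variance. Watching it until $\zeta$ takes at most $v_{ab}\zeta/\varepsilon^2+K$ pulls. Thus (9) is attained within any tolerance, and the convexity argument of Section 6 gives the length constant $\ell_{\rm fast}$.

The regret of this stage is at most $G$ times its length. Lemma 1, applied to $(1+|\boldsymbol\theta|)\varphi$, shows that its mean is $O(1/\varepsilon)=O(\delta^{-1/p})$. ∎
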